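# Monte Carlo verification of monotone and pseudo-monotone operators: polynomial tests for gradients and an exponential lower bound in general

Claude

*Autonomous unpublished manuscript*

**Abstract**

Projection methods for variational inequalities assume a monotone or pseudo-monotone operator, and this assumption is sometimes checked by random sampling. We study how many evaluations are needed to distinguish an operator with the property from one at mean distance at least $\varepsilon$ from every operator with it. For bounded Hölder continuous gradient operators on a convex body in $\mathbb R^d$, both properties can be tested at a cost polynomial in $d$, $1/\varepsilon$, the Hölder constant and the ratio of outer to inner radius. The proof rests on a dimension-free local-to-global inequality obtained by optimal transport. Without the gradient assumption, there is a fixed $\varepsilon$ for which every adaptive randomized test on a cylinder needs $e^{cd}$ evaluations, for infinitely many $d$. This holds even for bounded smooth operators with Lipschitz constant $d^2$.

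**Keywords** Variational inequality · Pseudo-monotone operator · Monte Carlo method · Property testing · Optimal transport

**Mathematics Subject Classification (2020)** 47H05 · 49Q22 · 65K15 · 68W20

## 1 Introduction

Let $\mathscr C\subset\mathbb R^d$ be a convex body and $\mathscr A:\mathscr C\to\mathbb R^d$ an operator. The variational inequality problem asks for $x^*\in\mathscr C$ with

$$\langle\mathscr Ax^*,x-x^*\rangle\ge0,\quad\forall x\in\mathscr C.\tag{1}$$

Korpelevich [1] solved (1) for monotone Lipschitz operators. Solodov and Svaiter [2] combined a line search with a cutting half-space, which covers continuous pseudo-monotone operators. Vuong and Shehu [3], Reich et al. [4] and Xie, Wu and Liu [5] obtained strongly convergent methods of this kind in Hilbert spaces.

The line search frees the user from knowing a Lipschitz constant, but pseudo-monotonicity must still be established. For their Example 3, Xie, Wu and Liu [5] appeal to the Monte Carlo approach of Hu and Wang [6]. Its usual form is the following.

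---
**Algorithm 1** Random-pair test

**Step 1.** Draw many pairs $x,y$ independently and uniformly from $\mathscr C$.

**Step 2.** Reject if some pair satisfies $\langle\mathscr Ax,y-x\rangle\ge0>\langle\mathscr Ay,y-x\rangle$. Otherwise accept.

---

Sampling cannot establish the property exactly. In fact, that example fails it because of a single point (see Sect. 4). Exact recognition is NP-hard already for gradients of quartic polynomials [7]. One can still hope to certify that $\mathscr A$ is *close* to an operator with the property, as in property testing [8]. We ask whether any sampling procedure does this efficiently in high dimension.

The closest earlier work concerns convexity. Rademacher and Vempala [9] tested convex sets, and Berman et al. [10] tested convex functions in mean distance, both at a cost exponential in $d$. Ferreira Pinto et al. [11] tested convexity of Lipschitz functions under the Gaussian measure with $d^{O(1/\varepsilon^2)}$ samples. Belovs et al. [12] and Chen et al. [13] proved lower bounds, which are superpolynomial only for non-adaptive tests. We know of no earlier polynomial test, and no exponential adaptive lower bound, for the operator properties considered here.

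We show that the answer depends on whether $\mathscr A$ is a gradient.

1. For gradient operators on a convex body in the unit ball, with $\mathscr A$ and its Jacobian both $1$-Lipschitz, monotonicity can be tested by inspecting the Jacobian at $O(\varepsilon^{-4})$ random points. This number does not depend on $d$ (Theorem 1 and Corollary 1).
2. For bounded Hölder continuous gradient operators, both monotonicity and pseudo-monotonicity can be tested with polynomially many values of $\mathscr A$ (Theorem 2).
3. For general bounded smooth $d^2$-Lipschitz operators on a cylinder, testing either property to a fixed accuracy needs $e^{cd}$ evaluations, for infinitely many $d$ (Theorem 3).

Theorem 1 uses Brenier's polar factorization [14] and the trace–determinant argument from transport proofs of Gaussian inequalities [15]. Optimal transport was applied to the different problem of coordinatewise monotonicity in [16]. Lower bounds built from many random regions of small measure go back to Nazarov's body [17], as used in [13]. Theorem 3 combines this device with a hidden skew-symmetric interaction between pairs of regions.

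## 2 Preliminaries

We write $\mathbb B$ for the closed unit ball and $\nu$ for the uniform probability measure on $\mathscr C$. Matrices carry the operator norm, and all maps are Borel. An operator $\mathscr A:\mathscr C\to\mathbb R^d$ is

(a) *monotone* if $\langle\mathscr Ax-\mathscr Ay,x-y\rangle\ge0$ for all $x,y\in\mathscr C$;

(b) *pseudo-monotone* if $\langle\mathscr Ax,y-x\rangle\ge0$ implies $\langle\mathscr Ay,y-x\rangle\ge0$;

(c) *quasi-monotone* if $\min\{\langle\mathscr Ax,y-x\rangle,\langle\mathscr Ay,x-y\rangle\}\le0$ for all $x,y\in\mathscr C$.

Each property implies the next. Properties (b) and (c) survive multiplication by a positive function.

We call $\mathscr A$ *$\varepsilon$-far* from a property if

$$\int\|\mathscr Ax-\mathscr Bx\|\,d\nu(x)\ge\varepsilon$$

for every operator $\mathscr B$ with the property, continuous or not. An *$\varepsilon$-test* is a randomized algorithm that knows $\mathscr C$ and evaluates $\mathscr A$ at adaptively chosen points of $\mathscr C$. With probability at least $2/3$, it must accept when $\mathscr A$ has the property and reject when $\mathscr A$ is $\varepsilon$-far from it. Its cost is the maximal number of evaluations.

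Since $\mathbb B$ contains a double cone over its equator, the volumes $v_d$ of unit balls satisfy

$$2v_{d-1}\le d\,v_d.\tag{2}$$

We also need the following known facts.

**Lemma 1** ([18]) *Let $G$ be nonempty, closed and convex, with metric projection $P_G$. Then $I-P_G$ is monotone, and for $y\in G$,*

$$\langle x-P_Gx,y-x\rangle\le-\|x-P_Gx\|^2,\qquad\|y-x\|^2\ge\|P_Gx-x\|^2+\|y-P_Gx\|^2.$$

**Lemma 2** ([19]) *If $\mathscr A=\nabla f$ is continuous and pseudo-monotone on $\mathscr C$, then $f(y)<f(x)$ implies $\langle\mathscr Ax,y-x\rangle<0$. In particular, the sublevel sets of $f$ are convex.*

**Lemma 3** ([14]) *Let $\mu,\mu'$ be compactly supported probability measures on $\mathbb R^d$, with $\mu$ absolutely continuous. There is a convex $g:\mathbb R^d\to\mathbb R$ whose gradient pushes $\mu$ forward to $\mu'$.*

**Lemma 4** ([20, Theorem 14.25]) *Let $\psi:\mathbb R^d\to\mathbb R$ be convex. For almost every $p$ there is a symmetric positive semidefinite matrix $D^2\psi(p)$ such that*

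$$\partial\psi(p+h)\subset\nabla\psi(p)+D^2\psi(p)h+o(\|h\|)\mathbb B.$$

By this expansion, the gradients and Hessians of the standard mollifications of $\psi$ converge at $p$ to $\nabla\psi(p)$ and $D^2\psi(p)$.

**Lemma 5** ([21]) *If $\mathscr C\subset\mathbb B$ and $\phi$ is Lipschitz with $\int\phi\,d\nu=0$, then $\|\phi\|_{L^2(\nu)}\le\frac2\pi\|\nabla\phi\|_{L^2(\nu)}$.*

**Lemma 6** (see [22] for the tail bound) *Let $P$ be a uniformly random orthogonal projection of rank $m$ in $\mathbb C^n$, where $0<m<n$, and let $z$ be a unit vector. Then $\|Pz\|^2$ has density proportional to $y^{m-1}(1-y)^{n-m-1}$ on $(0,1)$, and*

$$\Pr\big(|\|Pz\|^2-m/n|>s\big)\le2e^{-2ns^2},\quad\forall s>0.$$

## 3 Main results

### 3.1 A local-to-global inequality

In high dimension, a segment between two typical points can run through a region of exponentially small measure. So one cannot simply integrate a Jacobian bound that is known only at most points. We instead rearrange the values of the operator into a monotone one, and show that the rearrangement moves points very little.

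**Lemma 7** *Let $\mu$ be the probability measure on $\mathscr C$ with density proportional to $e^{-\|x\|^2/2}$. Let $T$ be the gradient of a $C^2$ function on a neighbourhood of $\mathscr C$. Let $\chi:\mathscr C\to[0,1]$ be Lipschitz, with $DT$ positive definite wherever $\chi>0$. Then there are a convex $g:\mathbb R^d\to\mathbb R$ and random points $X,Y$, each with law $\mu$, such that $T(X)=\nabla g(Y)$ almost surely and*

$$\mathbb E\big[\chi(X)^2\|Y-X\|^2\big]\le16\int\|\nabla\chi\|^2d\mu.\tag{3}$$

*Proof* By Lemma 3, choose a convex $g$ such that $\nabla g$ and $T$ push $\mu$ forward to the same measure. Gluing two copies of $\mu$ along this common image gives $X,Y$ with $T(X)=\nabla g(Y)$. Put

$$\psi(p)=\max_{y\in\mathscr C}\{\langle p,y\rangle-g(y)\}.$$

All subgradients of $\psi$ lie in $\mathscr C$, and $Y\in\partial\psi(T(X))$.

On $U=\{x\in\operatorname{int}\mathscr C:\chi(x)>0\}$, the map $T$ is a local diffeomorphism. Hence Lemma 4 applies at $T(x)$ for almost every $x\in U$. At these points set

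$$S(x)=\nabla\psi(T(x)),\qquad R(x)=D^2\psi(T(x))\,DT(x).$$

Then $Y=S(X)$ almost surely on $\{X\in U\}$. Since $X$ and $Y$ both have law $\mu$, Lemma 4 gives, as $\rho\to0$,

$$\mu(x+\rho\mathbb B)\le\mu\big(S(x)+\rho R(x)\mathbb B+o(\rho)\mathbb B\big).$$

Dividing by $\rho^d$ and passing to the limit,

$$e^{-\|x\|^2/2}\le|\det R(x)|\,e^{-\|S(x)\|^2/2}.$$

As a product of two symmetric positive semidefinite matrices, $R(x)$ has non-negative real eigenvalues. The inequality $t-1\ge\log t$ therefore yields

$$\operatorname{tr}R(x)-d\ge\log\det R(x)\ge\langle x,S(x)-x\rangle+\tfrac12\|S(x)-x\|^2.\tag{4}$$

Let $\psi_k$ be the mollifications of $\psi$ and put $S_k=\nabla\psi_k\circ T$. Because $S_k$ takes values in $\mathscr C$, the field $\chi^2e^{-\|x\|^2/2}(S_k-x)$ has non-positive outward flux through $\partial\mathscr C$. By the divergence theorem,

$$\int\chi^2\operatorname{tr}DS_k\,d\mu\le\int\Big[\chi^2\big(d+\langle x,S_k-x\rangle\big)-2\chi\langle\nabla\chi,S_k-x\rangle\Big]d\mu.$$

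On $U$ we have $\operatorname{tr}DS_k\ge0$, and almost everywhere on $U$ we have $S_k\to S$ and $DS_k\to R$. Apply Fatou's lemma on the left and dominated convergence on the right. With (4), this gives

$$\frac12\int_U\chi^2\|S-x\|^2d\mu\le2\int_U\chi\|\nabla\chi\|\,\|S-x\|\,d\mu.$$

The Cauchy–Schwarz inequality proves (3). □

**Theorem 1** *Let $\mathscr C\subset\mathbb B$ and $\mathscr A=\nabla f$, where $f$ is $C^2$ on a neighbourhood of $\mathscr C$. Suppose that on $\mathscr C$ the Jacobian $D\mathscr A$ is bounded by $L$ and is $M$-Lipschitz. For $\eta>0$ put*

$$\delta=\nu\{x:\lambda_{\min}(D\mathscr A(x))<-\eta\}.$$

*Then there is a convex $g:\mathbb R^d\to\mathbb R$ with*

$$\|\mathscr A-\nabla g\|_{L^2(\nu)}\le2\eta+7(L+2\eta)\Big(1+\frac M\eta\Big)\sqrt\delta.\tag{5}$$

*Proof* Apply Lemma 7 to $T=\mathscr A+2\eta I$, taking for $\chi$ the truncation of $2+\lambda_{\min}(D\mathscr A)/\eta$ to $[0,1]$. Then $\nu\{\chi<1\}=\delta$ and $\|\nabla\chi\|\le M/\eta$. Moreover, $\nabla\chi=0$ almost everywhere on $\{\chi=1\}$. Since $e^{-1/2}\nu\le\mu\le e^{1/2}\nu$ and $\|Y-X\|\le2$,

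$$\mathbb E\|Y-X\|^2\le e^{1/2}\big(16M^2/\eta^2+4\big)\delta.$$

On the other hand,

$$\|T-\nabla g\|_{L^2(\mu)}^2=\mathbb E\|T(Y)-T(X)\|^2\le(L+2\eta)^2\,\mathbb E\|Y-X\|^2.$$

Now return to $\nu$, and use $4e^{1/2}<7$ and $\|T-\mathscr A\|\le2\eta$. □

Where $g$ is not differentiable, we let $\nabla g$ denote its subgradient of least norm. Thus $\nabla g$ is a monotone operator on all of $\mathscr C$.

**Corollary 1** *For the operators of Theorem 1 with $L,M\le1$, and for $\varepsilon\in(0,1)$, checking that $D\mathscr A$ is positive semidefinite at $O(\varepsilon^{-4})$ independent uniform points is an $\varepsilon$-test for monotonicity. The implied constant is absolute, and no monotone operator is ever rejected.*

*Proof* A monotone gradient operator has a positive semidefinite Jacobian. If $\mathscr A$ is $\varepsilon$-far from monotone, then (5) with $\eta=\varepsilon/4$ gives $\delta\ge\varepsilon^4/105^2$. □

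**Remark 1** The corollary extends to $\mathscr Ax=\nabla f(x)+Sx$ with a constant skew-symmetric matrix $S$, by checking the symmetric part of the Jacobian. This covers affine operators and smooth saddle point problems with bilinear coupling.

### 3.2 Polynomial tests for gradient operators

We now use only values of $\mathscr A$, under the following conditions.

(C1) $r\mathbb B\subset\mathscr C\subset\mathbb B$ for some $r\in(0,1]$.

(C2) $\mathscr A=\nabla f$ on $\mathscr C$, with $\|\mathscr Ax\|\le1$ and $\|\mathscr Ax-\mathscr Ay\|\le L\|x-y\|^\varkappa$. Here $L\ge1$ and $\varkappa\in(0,1]$ are known.

The first tool tests a function $h:\mathscr C\to[-2,2]$ for convexity. Given $\alpha\in(0,1)$, put $\theta=\alpha/16$. Let $k$ be a smooth probability density supported in $\theta r\mathbb B$, formed as a product of rescaled copies of a fixed one-dimensional bump. Its partial derivatives of order at most three have $L^1$ norm at most $K=(c_0\sqrt d/(\theta r))^3$, where $c_0\ge1$ is absolute. Extend $h$ by zero and define

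$$\bar h(x)=\int h((1-\theta)x+y)k(y)\,dy,\qquad\Gamma=\iint|h(x)-h((1-\theta)x+y)|\,k(y)\,dy\,d\nu(x).$$

For $x\in\mathscr C$, only values of $h$ on $\mathscr C$ occur. The Hessian of $\bar h$ is bounded by $\Lambda=2d^2K$ and is $\Lambda$-Lipschitz. Define $\delta$ and $\tau$ by

$$7(\Lambda+2\theta)(1+\Lambda/\theta)\sqrt\delta=\alpha/8,\qquad\tau=\theta/(4dK).\tag{6}$$

---
**Algorithm 2** Convexity test

**Step 1.** Estimate $\Gamma$ to within $\theta$. Reject if the estimate exceeds $\alpha/2$.

**Step 2.** Draw $\lceil\delta^{-1}\log(2/\alpha)\rceil$ independent points from $\nu$. At each, estimate $\lambda_{\min}(D^2\bar h)$ to within $\theta/4$.

**Step 3.** Reject if one of these estimates is below $-\theta/2$. Otherwise accept.

---

Each entry of $D^2\bar h(x)$ is the integral of $h$ against a known signed measure of total variation at most $K$, so it can be estimated by sampling. By Hoeffding's inequality, a number of values of $h$ polynomial in $d,1/r,1/\alpha$ makes all estimates accurate with probability at least $1-\alpha/2$.

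**Lemma 8** *Assume (C1).*

(1) *If $|h-h_0|\le\tau$ on $\mathscr C$ for a convex $1$-Lipschitz function $h_0$, then Algorithm 2 accepts with probability at least $1-\alpha$.*

(2) *If Algorithm 2 accepts with probability greater than $\alpha$, then some convex $g:\mathbb R^d\to\mathbb R$ satisfies*

$$\int|h-g|\,d\nu\le\alpha,\qquad\int\|\nabla\bar h-\nabla g\|\,d\nu\le\alpha.$$

*Proof* In case (1), $\Gamma\le2\tau+2\theta\le\alpha/4$. Since $\bar h_0$ is convex on $\mathscr C$, we also have $\lambda_{\min}(D^2\bar h)\ge-dK\tau=-\theta/4$ there. Accurate estimates therefore lead to acceptance.

In case (2), we must have $\Gamma\le9\alpha/16$ and $\nu\{\lambda_{\min}(D^2\bar h)<-\theta\}\le\delta$. Indeed, if either bound failed, the acceptance probability would be at most $\alpha$. Theorem 1 and (6) give a convex $g$ with $\|\nabla\bar h-\nabla g\|_{L^2(\nu)}\le\alpha/4$. After adding a constant to $g$, Lemma 5 gives $\int|\bar h-g|\,d\nu\le\alpha/4$. Finally, $\int|h-\bar h|\,d\nu\le\Gamma$. □

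To treat pseudo-monotonicity, we apply this test to computed distances from the sublevel sets of $f$. Normalize $f(0)=0$, so that $|f|\le1$. A Riemann sum for

$$f(x)=\int_0^1\langle\mathscr A(tx),x\rangle\,dt$$

with $\lceil(L/\sigma)^{1/\varkappa}\rceil$ nodes gives a function $f_\sigma$ with $|f_\sigma-f|\le\sigma$. Let $\rho_c(x)$ be the distance from $x$ to $\{y\in\mathscr C:f(y)\le c\}$, and put $\rho_c=2$ if this set is empty. On $\mathscr C$, the function $\rho_c$ takes values in $[0,2]$ and is non-increasing in $c$.

The next procedure is an outer approximation method of Haugazeau type (see [18]), with shifted cuts as in [4, 5].

---
**Algorithm 3** Half-space projection method for $D_c(x)$

**Initialization:** Given $x\in\mathscr C$, $c\in\mathbb R$ and $\sigma\in(0,1)$, put $y_0=x$ and $C_0=\mathscr C$.

**Step 1.** If $f_\sigma(y_n)\le c$, return $D_c(x)=\|y_n-x\|$.

**Step 2.** Put

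$$C_{n+1}=\{y\in C_n:\langle\mathscr Ay_n,y-y_n\rangle\le-r\sigma\|\mathscr Ay_n\|\}.$$

If $\mathscr Ay_n=0$ or $C_{n+1}=\emptyset$, return $D_c(x)=2$.

**Step 3.** Put $y_{n+1}=P_{C_{n+1}}x$, increase $n$ by one and repeat from Step 1.

---

**Lemma 9** *Assume (C1) and (C2). Algorithm 3 stops within $1+4/(r\sigma)^2$ iterations. Its output satisfies $D_c\ge\rho_{c+\sigma}$, and $D_c=0$ on $\{f\le c-\sigma\}$. If $\mathscr A$ is pseudo-monotone, then also $D_c\le\rho_{c-3\sigma}+\sigma$.*

*Proof* The cut gives $\|y_{n+1}-y_n\|\ge r\sigma$. By Lemma 1, $\|y_n-x\|^2$ grows by at least $r^2\sigma^2$ per iteration, and it never exceeds $4$. The next two assertions follow from Step 1.

Suppose that $\mathscr A$ is pseudo-monotone. We may assume that $\{f\le c-3\sigma\}$ is nonempty. Let $y^*$ be its point nearest to $x$, and put $y'=(1-\sigma)y^*$. The ball $y'+r\sigma\mathbb B$ lies in $\mathscr C$, and $f\le c-\sigma$ on it.

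Whenever Step 2 is reached, $f(y_n)>c-\sigma$. By Lemma 2, $\langle\mathscr Ay_n,y-y_n\rangle<0$ throughout that ball. Hence $\mathscr Ay_n\ne0$ and, inductively, $y'\in C_{n+1}$. The algorithm therefore stops in Step 1, with output at most $\|y'-x\|\le\rho_{c-3\sigma}(x)+\sigma$. □

**Theorem 2** *Assume (C1) and (C2), with $\varkappa$ fixed, and let $\varepsilon\in(0,1)$. Monotonicity and pseudo-monotonicity each have an $\varepsilon$-test whose number of evaluations of $\mathscr A$ is polynomial in $d$, $L$, $1/r$ and $1/\varepsilon$.*

*Proof* **Claim 1.** *Monotonicity has such a test.*

Take $\alpha=(\varepsilon/(4L))^{1/\varkappa}$ and apply Algorithm 2 to $h=f_\tau$. By Lemma 8(1), a monotone operator is accepted with probability at least $3/4$. For every input,

$$\|\nabla\bar h-\mathscr A\|\le\sqrt dK\tau+\theta+L(2\theta)^\varkappa\le2L\alpha^\varkappa\quad\text{on }\mathscr C.$$

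If the acceptance probability exceeds $1/3$, Lemma 8(2) gives $\int\|\mathscr A-\nabla g\|\,d\nu\le3L\alpha^\varkappa<\varepsilon$. This proves the claim.

For pseudo-monotonicity, set

$$\varepsilon_1=\frac\varepsilon{13},\quad\zeta=\frac{\varepsilon_1}{10d},\quad\ell=r\Big(\frac{\varepsilon_1\zeta}{2L}\Big)^{1/\varkappa},\quad J=\Big\lceil\frac8{\ell\varepsilon_1\zeta}\Big\rceil,\quad\Delta=\frac1J,\quad\alpha=\frac{\varepsilon_1^2}{60J^2}.$$

Take $\tau$ from (6), and put $m=\lceil9/\tau\rceil$ and $\sigma=\Delta/m$. For $j=0,\dots,2J$, define

$$c_j=-1+j\Delta,\qquad h_j=\frac1m\sum_{i=1}^mD_{c_j+i\sigma}.$$

The test runs Algorithm 2 on each $h_j$ and accepts if all runs accept. Its cost is polynomial. For every input, Lemma 9 and the $1$-Lipschitz continuity of $f$ give

$$h_j=0\ \text{ on }\{f\le c_j\},\qquad h_j\ge\Delta\ \text{ on }\{f\ge c_j+3\Delta\}.\tag{7}$$

**Claim 2.** *A pseudo-monotone operator is accepted with probability at least $2/3$.*

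By Lemma 2, $h_j^0=\frac1m\sum_{i=1}^m\rho_{c_j+(i+1)\sigma}$ is convex and $1$-Lipschitz. By Lemma 9 and telescoping,

$$0\le h_j-h_j^0\le\sigma+\frac1m\sum_{i=1}^m\big(\rho_{c_j+(i-3)\sigma}-\rho_{c_j+(i+1)\sigma}\big)\le\frac9m\le\tau.$$

Lemma 8(1) bounds the rejection probability by $(2J+1)\alpha<1/3$.

From now on, suppose that the test accepts with probability greater than $1/3$. We must find a pseudo-monotone operator near $\mathscr A$.

**Claim 3.** *There are a pseudo-monotone operator $\mathscr N$ and a set $Z$ with $\nu(Z)\le\varepsilon_1^2/10$ such that, for $x,y\in\mathscr C\setminus Z$,*

$$f(y)\le f(x)-4\Delta\ \Longrightarrow\ \langle\mathscr Nx,y-x\rangle<0.\tag{8}$$

Lemma 8(2) gives convex functions $g_j$ with $\int|h_j-g_j|\,d\nu\le\alpha$. Put

$$Z=\bigcup_j\{|h_j-g_j|\ge\Delta/2\},\qquad G_j=\{x\in\mathscr C:g_i(x)\le\Delta/2\ \text{for all }i\ge j\}.$$

Markov's inequality gives $\nu(Z)\le6J^2\alpha=\varepsilon_1^2/10$. The sets $G_j$ are closed, convex and increasing in $j$. Let $j(x)$ be the largest index with $x\notin G_j$. If it exists and $G_{j(x)}\ne\emptyset$, put $\mathscr Nx=x-P_{G_{j(x)}}x$. Otherwise put $\mathscr Nx=0$.

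To check pseudo-monotonicity, let $\langle\mathscr Nx,y-x\rangle\ge0$. We may assume $\mathscr Ny\ne0$. If $x\in G_{j(y)}$, Lemma 1 gives $\langle\mathscr Ny,y-x\rangle>0$. Otherwise $j(x)\ge j(y)$. Strict inequality would give $y\in G_{j(x)}$ and hence $\langle\mathscr Nx,y-x\rangle<0$. So $j(x)=j(y)$, and the monotonicity of $I-P_{G_{j(x)}}$ applies.

To prove (8), choose $j$ with $f(y)\le c_j<f(y)+\Delta$. By (7), $y\in G_j$ and $x\notin G_j$. Thus $y\in G_{j(x)}$, and Lemma 1 gives (8).

**Claim 4.** *The operator $\mathscr A$ is not $\varepsilon$-far from pseudo-monotone.*

Let $b(x)=\mathscr Nx/\|\mathscr Nx\|$, with $b(x)=0$ when $\mathscr Nx=0$. Then

$$\mathscr Bx=(\|\mathscr Ax\|+\varepsilon_1)\,b(x)$$

is pseudo-monotone. Let $W$ consist of the points $x\in(1-\ell/r)\mathscr C\setminus Z$ such that $\|\mathscr Ax\|>\varepsilon_1$ and $a=\mathscr Ax/\|\mathscr Ax\|$ satisfies $\|a-b(x)\|>\varepsilon_1$.

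Fix $x\in W$ and draw $\xi$ uniformly from $\mathbb B$. The event $\langle a,\xi\rangle<0\le\langle b(x),\xi\rangle$ has probability at least $\varepsilon_1/(2\pi)$. By (2), the event $-\zeta<\langle a,\xi\rangle<0$ has probability at most $d\zeta/2$. Hence, with probability at least $\varepsilon_1/10$,

$$\langle a,\xi\rangle\le-\zeta\quad\text{and}\quad\langle b(x),\xi\rangle\ge0.$$

For such $\xi$, the point $y=x+\ell\xi$ lies in $\mathscr C$, and

$$f(y)\le f(x)-\ell\varepsilon_1\zeta+L\ell^{1+\varkappa}\le f(x)-4\Delta.$$

By (8), $y\in Z$. Fubini's theorem now gives $\nu(W)\varepsilon_1/10\le\nu(Z)$, so $\nu(W)\le\varepsilon_1$.

The layer $\mathscr C\setminus(1-\ell/r)\mathscr C$ has measure at most $d\ell/r\le\varepsilon_1$. Outside this layer, $Z$ and $W$, we have $\|\mathscr A-\mathscr B\|\le3\varepsilon_1$. Everywhere, $\|\mathscr A-\mathscr B\|\le3$. Therefore $\int\|\mathscr A-\mathscr B\|\,d\nu\le12\varepsilon_1<\varepsilon$. □

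### 3.3 An exponential lower bound for general operators

The symmetry of the Jacobian was used in (4). Without it, no efficient test exists.

**Theorem 3** *There are absolute constants $c,\varepsilon_0>0$ with the following property. Let $n$ be a sufficiently large multiple of $10^6$, let $d=2n+1$, and let*

$$\mathscr C=\{(t,z)\in\mathbb R\times\mathbb R^{2n}:|t|\le1,\ \|z\|\le1\}.$$

*Consider the $C^\infty$ operators on $\mathscr C$ that are bounded by $1$, are $d^2$-Lipschitz and have a $d^4$-Lipschitz Jacobian. Suppose that a randomized algorithm accepts each monotone one, and rejects each one that is $\varepsilon_0$-far from quasi-monotone, with probability at least $2/3$. Then it needs at least $e^{cd}$ evaluations, even if every evaluation also returns all derivatives.*

*In particular, this bound holds for $\varepsilon_0$-tests of monotonicity, pseudo-monotonicity and quasi-monotonicity on these operators.*

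*Proof* Identify $\mathbb R^{2n}$ with $\mathbb C^n$, keeping the real inner product. Multiplication by $\mathrm i$ is then skew-symmetric. Let $\beta>0$ be a sufficiently small absolute constant, and put

$$\gamma=10^{-3},\qquad s=\beta^{3/2},\qquad b=\gamma-s,\qquad\tau=\frac b{64n}.$$

We take $n$ large after fixing $\beta$. For a complex orthogonal projection $P$ of rank $\gamma n$, define the cone

$$\mathcal K(P)=\{z:\|Pz\|^2<b\|z\|^2\}.$$

Let $F$ be the distribution function in Lemma 6 for $m=\gamma n$, and put $p=F(b)$. A fixed $z\ne0$ lies in the cone of a uniformly random $P$ with probability $p\le2e^{-2ns^2}$.

The density shows that $F(y)/y^{\gamma n}$ is non-increasing. Its logarithmic derivative on $(0,b]$ is

$$\frac{\gamma n-1-(n-2)y}{y(1-y)}\ge4(ns-1).$$

Together with $F(\gamma+s)\ge1/2$, these two properties of the density give

$$p\ge\tfrac12e^{-3sn},\qquad F(b-32\tau)\ge\tfrac12p,\qquad F(b-s)\le e^{-4s(ns-1)}p.\tag{9}$$

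Set $N=\lfloor1/(200p)\rfloor$. Then $1/400\le Np\le1/200$ and $N\le e^{\gamma n}$.

We use two distributions for a pair $(P,Q)$ of such projections. In a *generic pair*, $P$ and $Q$ are uniform and independent. In a *commuting pair*, $P$ is uniform, and $Q$ is the direct sum of independent uniform projections of rank $\gamma^2n$ in $\operatorname{ran}P$ and of rank $\gamma(1-\gamma)n$ in $\ker P$.

A commuting pair is a uniformly random unitary conjugate of a fixed pair. Since $P-PQ$ and $Q-PQ$ have equal rank, its law is symmetric in $P$ and $Q$. Given $P$ and any $z$, Lemma 6 shows that

$$\big|\|QPz\|^2-\gamma\|Pz\|^2\big|\le s\|Pz\|^2,\qquad\big|\|Qz\|^2-\gamma\|z\|^2\big|\le s\|z\|^2\tag{10}$$

hold with conditional probability at least $1-p'$, where $p'=4e^{-2\gamma ns^2}$. Thus, for both kinds of pair and every $z$,

$$\Pr(z\in\mathcal K(Q)\mid P)\le p',\qquad\Pr(z\in\mathcal K(P)\mid Q)\le p'.\tag{11}$$

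We now build an operator from two finite lists $(P_j)$ and $(Q_j)$. Put

$$f_0(z)=\tfrac12(1-b)\|z\|^2+2\tau,\qquad f_P(z)=\tfrac12\|z-Pz\|^2.$$

For $x=(t,z)$, define

$$u(x)=\max\{f_0(z),\max_jf_{P_j}(z)\}+st,\qquad v(x)=\max\{f_0(z),\max_jf_{Q_j}(z)\}-st,$$

and

$$\lambda=\Big(1+\exp\frac{v-u}{16\beta^2}\Big)^{-1},\qquad\mathscr A_0=\lambda\nabla u+(1-\lambda)\nabla v+\beta(2\lambda-1)(0,\mathrm iz).\tag{12}$$

At ties, use the gradient of the first maximizing function. For $\|z\|\le2$ we have $\|\mathscr A_0\|\le3$.

Let $\mathscr A$ be obtained from $\mathscr A_0$ by convolving twice with the uniform density on $\frac\tau4\mathbb B$, and once with a smooth density supported in that ball. By (2), the first and second derivatives of $\mathscr A$ on $\mathscr C$ are bounded by $12d/\tau$ and $48d^2/\tau^2$. So a fixed positive multiple of $\mathscr A$ satisfies the bounds in the theorem. We omit this factor, which only changes $\varepsilon_0$.

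**Claim 1.** *Let $x=(t,z)\in\mathscr C$. If $z\notin\mathcal K(P)$, then deleting $P$ from its list does not change $\mathscr A$ near $x$.*

We have

$$f_P(z)-f_0(z)=\tfrac12(b\|z\|^2-\|Pz\|^2)-2\tau,$$

and this function is $2$-Lipschitz on $\{\|z\|\le2\}$. Hence $f_P<f_0$ on the open $\tau$-ball about $z$, which proves the claim. The same formula shows that $f_P>f_0$ on that ball whenever

$$\tfrac12\le\|z\|\le1,\qquad\|Pz\|^2\le(b-32\tau)\|z\|^2.\tag{13}$$

**Claim 2.** *If the lists consist of $N$ independent generic pairs, then $\mathscr A$ is monotone with probability $1-o(1)$.*

The unit sphere of $\operatorname{ran}Q_k$ has a $\frac12$-net with at most $5^{2\gamma n}$ points. If $\|P_jQ_k\|>1/2$, one of them satisfies $\|P_jz\|^2>1/16$. By Lemma 6, this happens for some $j,k$ with probability at most

$$2N^2\,5^{2\gamma n}e^{-2n(1/16-\gamma)^2}=o(1).$$

Otherwise, $\|P_j+Q_k\|\le1+\|P_jQ_k\|\le3/2$ for all $j,k$. Consequently, if $H$ and $H'$ are the Hessians in $z$ of any quadratics appearing in $u$ and in $v$, respectively, then

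$$H\succeq0,\qquad H'\succeq0,\qquad H+H'\succeq\tfrac12I.\tag{14}$$

Take $x=(t,z)$ and $x'=(t',z')$ with $\|z\|,\|z'\|\le2$, ordered so that $\lambda=\lambda(x)\ge\lambda'=\lambda(x')$. Write $h=z-z'$. Let $H$ belong to the quadratic selected in $u$ at $x$, and $H'$ to the one selected in $v$ at $x'$. Then

$$\begin{aligned}
\langle\nabla u(x),x-x'\rangle&\ge u(x)-u(x')+\tfrac12\langle Hh,h\rangle,\\
\langle\nabla v(x),x-x'\rangle&\ge v(x)-v(x'),\\
\langle\nabla u(x'),x'-x\rangle&\ge u(x')-u(x),\\
\langle\nabla v(x'),x'-x\rangle&\ge v(x')-v(x)+\tfrac12\langle H'h,h\rangle.
\end{aligned}$$

Put $\omega=\lambda(1-\lambda')$. Since $\log y\ge1-1/y$,

$$(u-v)(x)-(u-v)(x')=16\beta^2\log\frac{\lambda(1-\lambda')}{\lambda'(1-\lambda)}\ge\frac{16\beta^2(\lambda-\lambda')}\omega.$$

Add the four inequalities with weights $\lambda,1-\lambda,\lambda',1-\lambda'$, and use (14). The skew term in (12) contributes $2\beta(\lambda-\lambda')\langle\mathrm iz,h\rangle$. We obtain

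$$\langle\mathscr A_0x-\mathscr A_0x',x-x'\rangle\ge\frac{16\beta^2(\lambda-\lambda')^2}\omega+\frac\omega4\|h\|^2-4\beta(\lambda-\lambda')\|h\|.$$

The right side is a perfect square. Convolution preserves monotonicity, so the claim follows.

**Claim 3.** *If the lists consist of $N$ independent commuting pairs, then with probability at least $24/25$ the operator $\mathscr A$ is $\varepsilon_0$-far from quasi-monotone.*

For a commuting pair, decompose $z$ orthogonally as

$$z=w+a+a'+e,\qquad w=PQz,\quad a=Pz-w,\quad a'=Qz-w.$$

Outside a null set, define

$$z^*=\mathrm iw+\frac{\|a'\|}{\|a\|}a+\frac{\|a\|}{\|a'\|}a'+e.$$

The components $a$ and $a'$ range over spaces of equal dimension. Hence $z\mapsto z^*$ is injective and preserves both the norm and Lebesgue measure. Moreover,

$$\|Qz^*\|=\|Pz\|,\qquad\|Pz^*\|=\|Qz\|.\tag{15}$$

Let $E_j$ be the set of $z$ that satisfy (10), (13) and $\|Pz\|^2\ge(b-s)\|z\|^2$ for the pair $(P,Q)=(P_j,Q_j)$. By unitary invariance, its relative volume in the unit ball is not random. By (9), (10) and Fubini's theorem, this volume is at least $p/3$.

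Remove from $E_j$ every $z$ such that $z$ or $z^*$ lies in a cone of another pair, and call the remainder $E_j'$. By independence, the expected fraction removed is at most $4Np\le1/50$. By Markov's inequality, with probability at least $24/25$ the sets $E_j'$ have total relative volume at least $Np/6\ge1/2400$. These sets are pairwise disjoint, and so are their images under the respective maps $z\mapsto z^*$.

Let $z\in E_j'$ and $t\in[1/2,1]$. Put $x=(t,z)$ and $x^*=(-t,z^*)$. By (10) and (15), the only cone containing $z$ is $\mathcal K(P)$, and the only cone containing $z^*$ is $\mathcal K(Q)$. By the proof of Claim 1, on the open $\tau$-ball about $x$ the maxima in $u$ and $v$ are attained by $f_P$ and $f_0$. There $u-v\ge s/2$, and so

$$1-\lambda\le\exp\big(-1/(32\sqrt\beta)\big)\le s.$$

The symmetric statement holds at $x^*$. Since $\tau\le s$, it follows that

$$\mathscr Ax=(0,z-Pz+\beta\mathrm iz)+O(s),\qquad\mathscr Ax^*=(0,z^*-Qz^*-\beta\mathrm iz^*)+O(s),$$

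with absolute implied constants.

The definition of $E_j$ gives $\|w\|^2\ge\gamma^2/5$ and $0\le\|a'\|^2-\|a\|^2\le3s$. Direct calculation yields

$$\langle z-Pz,z^*-z\rangle=\langle z^*-Qz^*,z-z^*\rangle=\|a'\|(\|a\|-\|a'\|)\ge-3s,$$

$$\langle\mathrm iz,z^*-z\rangle=\langle-\mathrm iz^*,z-z^*\rangle=\|w\|^2.$$

Because $s=\beta^{3/2}$ and $\beta$ is small,

$$\min\{\langle\mathscr Ax,x^*-x\rangle,\langle\mathscr Ax^*,x-x^*\rangle\}\ge\beta\gamma^2/10.$$

For a quasi-monotone $\mathscr B$, the corresponding minimum is non-positive. As $\|x-x^*\|\le3$,

$$\|\mathscr Ax-\mathscr Bx\|+\|\mathscr Ax^*-\mathscr Bx^*\|\ge\beta\gamma^2/30.$$

The points $x$ under consideration form a set of $\nu$-measure at least $1/9600$. The map $x\mapsto x^*$ carries it injectively onto a disjoint set and preserves measure. Integration proves the claim with $\varepsilon_0=\beta\gamma^2/288000$.

**Claim 4.** *For an algorithm with at most $q$ evaluations, the acceptance probabilities under the distributions of Claims 2 and 3 differ by at most $12Nq^2pp'$.*

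Change the pairs from generic to commuting one at a time. At one such step, condition on all other pairs and on the random choices of the algorithm. Let $\phi(P,Q)\in\{0,1\}$ be its answer, and write $\emptyset$ for a deleted projection. Consider

$$\Phi=\phi(P,Q)-\phi(P,\emptyset)-\phi(\emptyset,Q)+\phi(\emptyset,\emptyset).$$

Say that a run *meets* a cone if it evaluates $\mathscr A$ at a point whose $z$-component lies in that cone. By Claim 1, $\Phi=0$ unless one of the following occurs:

- the run $(\emptyset,\emptyset)$ meets both $\mathcal K(P)$ and $\mathcal K(Q)$;
- it meets $\mathcal K(P)$, and the run $(P,\emptyset)$ meets $\mathcal K(Q)$;
- it meets $\mathcal K(Q)$, and the run $(\emptyset,Q)$ meets $\mathcal K(P)$.

The points of the run $(\emptyset,\emptyset)$ are fixed, and those of the other two runs depend on one projection only. By (11), each event has probability at most $(qp)(qp')$. Thus $\mathbb E|\Phi|\le6q^2pp'$ for both kinds of pair.

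The last three terms of $\Phi$ have the same expectations for both kinds, since the marginals agree. So one change alters the acceptance probability by at most $12q^2pp'$. Summing over the $N$ changes proves the claim.

Finally, by Claims 2 and 3, an algorithm as in the theorem separates the two distributions by at least $\frac23-\frac13-\frac1{25}-o(1)>\frac14$. Claim 4 and $Np\le1/200$ give $q^2\ge4/p'$, that is, $q\ge e^{\gamma s^2n}$. □

**Remark 2**

1. After scaling by $1/2$, the cylinder satisfies (C1) with $r=1/2$. Theorems 2 and 3 therefore concern the same sets, bounds and accuracy, and differ only in the gradient assumption.
2. The exponent in Theorem 3 is optimal up to a factor $O(\log d)$. For $L$-Lipschitz inputs, evaluate $\mathscr A$ on an $\varepsilon/(4L)$-net and accept if some $L$-Lipschitz operator with the property takes the observed values. For $L=d^2$ and fixed $\varepsilon$, this costs $e^{O(d\log d)}$ evaluations.
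3. The tests certify closeness in the mean, and the nearby operator may be discontinuous. This is weaker than the pointwise hypothesis in [1–5]. Theorem 3 shows that even this weaker certificate is exponentially expensive in general.

## 4 Examples

Two exact calculations show the limits of Algorithm 1.

**Example 1** The operator in [5, Example 3] is

$$\mathscr Ax=\big(x_1^2+(x_2-1)^2\big)\,(1+x_2,\,-x_1),\qquad x\in[-10,10]^2.$$

For $x=(0,1)$ and $y=(-1,1)$, we have $\langle\mathscr Ax,y-x\rangle=0$ and $\langle\mathscr Ay,y-x\rangle=-2$. So $\mathscr A$ is not pseudo-monotone. Away from $(0,1)$ it is a positive multiple of a monotone affine map, and Algorithm 1 accepts it with probability one. Changing its value at that point to $(2,0)$ makes it pseudo-monotone. This is why the conclusion of a sampling test has to be stated in terms of distance.

**Example 2** Let $d$ be even and $\mathscr C=[-d^{-1/2},d^{-1/2}]^d$. For $x=(a,b)$ with $a,b\in\mathbb R^{d/2}$, put $\mathscr Ax=(a,-b/2)$.

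For independent uniform $x,y$, the quantity $\langle\mathscr Ax,y-x\rangle$ has mean $-1/12$. It is a sum of $d$ independent terms, each of absolute value at most $2/d$. By Hoeffding's inequality, one pair in Algorithm 1 causes rejection with probability at most $e^{-d/1152}$.

However, the reflection $x^*=(a,-b)$ satisfies

$$\langle\mathscr Ax,x^*-x\rangle=\langle\mathscr Ax^*,x-x^*\rangle=\|b\|^2.$$

Hence $\|\mathscr Ax-\mathscr Bx\|+\|\mathscr Ax^*-\mathscr Bx^*\|\ge\|b\|^2/2$ for every quasi-monotone $\mathscr B$. Integration shows that $\mathscr A$ is $\frac1{24}$-far from quasi-monotone. Algorithm 1 thus needs exponentially many pairs even for this linear gradient operator, whereas the test in Corollary 1 rejects it at the first point.

## 5 Conclusions

For bounded Hölder continuous gradient operators, monotonicity and pseudo-monotonicity can be verified up to a mean error $\varepsilon$ with polynomially many evaluations. For smooth gradient operators, monotonicity can be verified from a number of Jacobians independent of the dimension. For general smooth operators on a cylinder, every adaptive randomized procedure needs exponentially many evaluations at a fixed accuracy. We have not optimized the polynomial in Theorem 2 or the small constants in Theorem 3. Finding the best polynomial, and extending the lower bound to boxes, remain open.
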